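\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hq}{\mathbb{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\At}{\mathcal{A}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\Mm}{\mathbf{M}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\EstG}{\mathrm{Est}^{G}_k}
\newcommand{\EstS}{\mathrm{Est}^{S}}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newcounter{algorithm}
\numberwithin{equation}{section}

\begin{document}

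\title{Adaptive Gaussian Probes for Tensor Frobenius-Norm Estimation\\
with Variance Polynomial in the Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Frobenius norm of a tensor that is known only through multilinear
contractions is usually estimated by averaging over random probes. For a real
tensor of order $d$, Chen, Sun, and Xi showed that $k$ quaternion Gaussian
contractions give worst-case relative variance $((3/2)^{d-1}-1)/k$ for the
squared norm. We replace the exponential factor by a polynomial without
changing the oracle. For every real tensor and every $k\ge1.26^{d-1}$, an
adaptive unbiased estimator with $k$ quaternion contractions has relative
variance $d^{O(1)}/k$. The same holds for complex and real contractions with
the bases $1.53$ and $2.08$. Thus the exponential cost is additive and
independent of the accuracy. For larger $k$ the variance is $O(d^2/k)$,
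whereas every algorithm has worst-case error $\Omega(d/k)$ in mean square.
Under a large budget of $B$ real Gaussian vectors per mode, the estimator
approaches the optimal variance $2(d-1)/B$ with a number of contractions linear
in $B$. In contrast, no nonadaptive unbiased quadratic estimator improves the
base $3/2$.

\medskip\noindent\textbf{Key words.} tensor Frobenius norm, randomized norm
estimation, quaternion Gaussian probe, Kronecker trace estimation, adaptive
sampling, minimax lower bound

\medskip\noindent\textbf{MSC (2020).} 15A69, 65C05, 65F35
\end{abstract}

\section{Introduction}\label{sec:intro}

Residuals of low-rank approximations, empirical moment tensors, and high-order
derivatives are often available only through their action on vectors
\cite{CSX26}. For such a tensor $\At\in\R^{n_1\times\cdots\times n_d}$ with
$d\ge2$, one can evaluate the contraction
\begin{equation}\label{oracle}
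 (\cdots(\At\times_d\xv_d)\cdots)\times_2\xv_2,
 \qquad \xv_j\in\F^{n_j},\qquad \F\in\{\R,\C,\Hq\},
\end{equation}
and one wants to estimate $\mu:=\|\At\|_F^2$ from $k$ evaluations. Throughout,
$m:=d-1$ is the number of contracted modes, and the relative variance of an
estimator is its variance divided by $\mu^2$.

The standard estimator is the sample mean $\EstG$ of the squared norms of $k$
contractions with independent Gaussian probes. Bujanovi\'c and Kressner
analyzed it for two contracted modes \cite{BK21}. Meyer and Avron found the
worst-case growth $3^m$ and $2^m$ of its variance for real and complex probes,
and smaller, still exponential, factors for spherical probes in low dimensions
\cite{MA26}. Chen, Sun, and Xi introduced quaternion probes and proved
\begin{equation}\label{source-bound}
 \frac{\Var(\EstG)}{\mu^2}\le\frac{(3/2)^m-1}{k}\qquad(\F=\Hq),
\end{equation}
with equality at rank one \cite[Theorems~3.3 and~5.2]{CSX26}. Their
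block-median estimator reaches relative error $\varepsilon$ with probability
$1-\delta$ from $O((3/2)^m\varepsilon^{-2}\log(1/\delta))$ contractions.

Both $\varepsilon^{-2}$ and an exponential in $d$ appear in known lower bounds.
Already for matrices, $\Omega(\varepsilon^{-2})$ forward products are necessary
\cite{HHT26}. Meyer, Swartworth, and Woodruff showed that real algorithms with
well-conditioned queries need exponentially many contractions \cite{MSW25}.
These results leave open whether the two costs must be multiplied.
Tensor-train probes whose rank grows linearly with $d$ avoid the exponential
cost \cite{RR20,CDF26,CEMT26,BKO26}, but they need a stronger oracle. For
\eqref{oracle}, all worst-case variance bounds that we know of in the
literature have a coefficient of $1/k$ that is exponential in $d$.

We show that the two costs can be added. Our estimator first evaluates a
product grid of random probes, whose size does not depend on the accuracy. It
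then moves repeatedly from the grid to fresh probes, a few modes at a time. The
size of the grid is governed by the constants
\begin{equation}\label{kappa-values}
 \kappa_\R=\tfrac12e^{2-\gamma}\approx2.074,\qquad
 \kappa_\C=e^{1-\gamma}\approx1.526,\qquad
 \kappa_\Hq=\tfrac12e^{3/2-\gamma}\approx1.258,
\end{equation}
where $\gamma$ is Euler's constant. We prove the following results. The upper
bounds hold for all real tensors and do not involve the mode dimensions.
\begin{enumerate}
\item \textit{Polynomial variance for general tensors.}
For every $\theta>\kappa_\F$ and $\eta>0$, Theorem~\ref{thm:main} gives unbiased
estimators with at most $k$ contractions and relative variance at most
\[
 \frac{d^{C_\theta}}{k}\quad(k\ge\theta^m),\qquad
 \frac{C_\eta m^{2+\eta}}{k}\quad(k\ge C_\eta^m),\qquad
 \frac{145m^2}{k}\quad\bigl(k\ge6(21m)^m\bigr).
\]
Since $\kappa_\Hq<3/2$, for large $d$ the first bound improves
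\eqref{source-bound} by an exponential factor at every $k$ for which the
right-hand side of \eqref{source-bound} is at most one.

\item \textit{An additive exponential cost.}
Relative error $\varepsilon$ with probability $1-\delta$ is achieved with
\[
 O\Bigl(\bigl(1.26^{m}+d^{O(1)}\varepsilon^{-2}\bigr)\log(2/\delta)\Bigr)
\]
quaternion contractions.

\item \textit{The optimal variance at equal real Gaussian budget.}
With $B$ real Gaussian vectors per mode, \eqref{source-bound} equals
$4((3/2)^m-1)/B$. We obtain $(2+\eta)m/B$ with a number of contractions linear
in $B$, and show that the constant $2$ cannot be lowered.

\item \textit{Lower bounds.}
In high dimensions, every nonadaptive unbiased quadratic estimator has
worst-case relative variance at least $(\frac34(3/2)^m-1)/k$, even with
correlated probes. Every algorithm has worst-case relative mean squared error
at least $m/(2k+d)$. The best coefficient of $1/k$ as $k\to\infty$ therefore
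lies between $m/2$ and $145m^2$.
\end{enumerate}

Section~\ref{sec:estimator} introduces the estimator and proves that it is
unbiased. Section~\ref{sec:lower} derives the lower bounds from rank-one test
tensors. Section~\ref{sec:pools} contains the moment estimates, and
Section~\ref{sec:general} applies them to general tensors.
Section~\ref{sec:conclusion} records what remains open.

\section{Sweep estimator}\label{sec:estimator}

Let $\beta=1,2,4$ for $\F=\R,\C,\Hq$, respectively. A standard Gaussian vector
over $\F$ has independent real coordinates with law $\mathsf N(0,1/\beta)$. The
squared modulus $Z$ of one entry has law $\chi^2_\beta/\beta$, so
\begin{equation}\label{rho}
 \varrho(p):=\E Z^p
 =\Bigl(\frac2\beta\Bigr)^p\frac{\Gamma(p+\beta/2)}{\Gamma(\beta/2)}
 \quad(p>-\beta/2),\qquad
 \kappa_\F:=\lim_{p\to1}\varrho(p)^{1/(p-1)}=e^{\E(Z\log Z)}.
\end{equation}
With the digamma function $\psi$, one has
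$\kappa_\F=(2/\beta)e^{\psi(1+\beta/2)}$, which gives \eqref{kappa-values}.

The squared norm of the contraction \eqref{oracle} is
\[
 Y(\xv_2,\ldots,\xv_d):=\|\Am_{(1)}(\xv_d\otimes\cdots\otimes\xv_2)\|_2^2.
\]
Here $\Am_{(1)}$ is the mode-$1$ unfolding, and the Kronecker product has the
ordered entries $(x_d)_{i_d}\cdots(x_2)_{i_2}$. Independent standard Gaussian
probes satisfy $\E Y=\mu$ \cite[Proposition~2.2]{CSX26}.

Fix an integer $b\ge1$, and split the modes $2,\ldots,d$ into
$q:=\lceil m/b\rceil$ groups, each consisting of at most $b$ consecutive modes.
A \emph{group probe} consists of one probe for each mode of a group, and we
regard $Y$ as a function of $q$ group probes. A \emph{pool} is a list of group
probes for the same group, built from independent standard Gaussian vectors.
If $w$ specifies the probes outside one group and $z$ is a probe for that
group, we write $Y(w;z)$ for the value of $Y$.

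\begin{center}
\refstepcounter{algorithm}\label{alg:sweep}
\begin{minipage}{0.94\textwidth}
\noindent\textbf{Algorithm \thealgorithm.} Sweep estimation of the squared
Frobenius norm.
\begin{enumerate}
\item \textbf{Input:} the oracle \eqref{oracle} and positive integers
$b,N,L,T$.
\item \textbf{Grid:} for each group $j$, draw a stored pool
$u_j^1,\ldots,u_j^N$. Evaluate all $N^q$ values
$Y(u_1^{a_1},\ldots,u_q^{a_q})$ and let $H$ be their mean. If $H=0$, return $0$.
\item \textbf{Sweep:} choose $(a_1,\ldots,a_q)$ with probability proportional
to its grid value, and put $u_j=u_j^{a_j}$. For $j=1,\ldots,q$, do the following.
\begin{enumerate}
\item Put $w_j=(v_1,\ldots,v_{j-1},u_{j+1},\ldots,u_q)$, draw a fresh pool
$v_j^1,\ldots,v_j^L$, and compute
\[
 U_j=\frac1N\sum_{a=1}^NY(w_j;u_j^a),\qquad
 V_j=\frac1L\sum_{\ell=1}^LY(w_j;v_j^\ell).
\]
\item Choose $\ell_j$ with probability proportional to $Y(w_j;v_j^{\ell_j})$,
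and put $v_j=v_j^{\ell_j}$.
\end{enumerate}
Record $W=H\prod_{j=1}^q(V_j/U_j)$.
\item \textbf{Return:} the mean $\EstS$ of the values $W$ from $T$ sweeps that
share the grid and are otherwise independent.
\end{enumerate}
\end{minipage}
\end{center}

The algorithm uses at most $N^q+Tq(N+L)$ contractions. It is exact when
$\At=0$, so we assume $\At\ne0$ from now on. Then $Y$ is a nonzero polynomial
in the real coordinates of the probes. Almost surely, it is therefore positive
at every tuple that can be assembled from the pools, and no denominator
vanishes.

To analyze one sweep, draw its fresh pools in advance. Let $\Prob_0$ be the law
under which the pools have their usual distribution, but all indices
$a_j,\ell_j$ are uniform, independent of each other and of the pools. Write
$\E_0$ for its expectation, and set
\[
 Y_j:=Y(v_1,\ldots,v_j,u_{j+1},\ldots,u_q),\qquad j=0,\ldots,q.
\]
Thus $Y_{j-1}=Y(w_j;u_j)$ and $Y_j=Y(w_j;v_j)$. Given all pools, the law of the
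indices chosen by the algorithm has density
\begin{equation}\label{density}
 \frac{Y_0}{H}\prod_{j=1}^q\frac{Y_j}{V_j}
\end{equation}
with respect to their law under $\Prob_0$.

\begin{Prop}[Conditional unbiasedness]\label{prop:unbiased}
Let $\mathcal U$ denote the stored pools. Then $\E(W\mid\mathcal U)=\mu$ almost
surely. Consequently,
\begin{equation}\label{var-T}
 \E(\EstS)=\mu,\qquad \Var(\EstS)=\frac{\Var(W)}{T}.
\end{equation}
\end{Prop}
\begin{proof}
Multiplying $W$ by \eqref{density} and shifting the numerators gives
\begin{equation}\label{reversal}
 \E(W\mid\mathcal U)
 =\E_0\Bigl(Y_0\prod_{j=1}^q\frac{Y_j}{U_j}\Bigm|\mathcal U\Bigr)
 =\E_0\Bigl(Y_q\prod_{j=1}^q\frac{Y_{j-1}}{U_j}\Bigm|\mathcal U\Bigr).
\end{equation}
Fix all pools and all $\ell_j$. Then $Y_q$ is fixed. The factor $Y_{j-1}/U_j$
depends only on $a_j,\ldots,a_q$, and its average over $a_j$ is one by the
definition of $U_j$. Averaging over $a_1,a_2,\ldots,a_q$, in this order, removes
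the product. What remains is $\E_0(Y_q\mid\mathcal U)=\mu$, because under
$\Prob_0$ the probes in $v_1,\ldots,v_q$ are independent standard Gaussian
vectors, independent of $\mathcal U$. Given $\mathcal U$, the $T$ sweeps are
independent and have the nonrandom mean $\mu$. They are therefore uncorrelated,
which proves \eqref{var-T}.
\end{proof}

The grid is computed only once, yet by \eqref{var-T} its error leaves no
variance floor as $T\to\infty$. The building blocks of the algorithm are known.
The grid mean $H$ is a product-form estimator \cite{KCJ22}. Selection from a
pool with the pool average as a weight goes back to Rosenbluth and Rosenbluth
\cite{RR55}, and the ratio of new to old weights is used in
configurational-bias Monte Carlo \cite{SF92}. Reading a path backwards, as in
\eqref{reversal}, is the usual justification of annealed importance sampling
\cite{Neal01}. Our contribution is to combine them for \eqref{oracle} and to
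bound the variance for every tensor, with no mixing assumption.

\section{Rank-one tensors: lower bounds with and without adaptivity}
\label{sec:lower}

We first show that a better choice of nonadaptive probes or weights cannot
improve \eqref{source-bound} substantially.

\begin{Def}[Quadratic sketch estimator]
Draw $k$ tuples of quaternion probes and a real symmetric matrix $\Mm$ from any
joint law that does not depend on $\At$. Require the range of $\Mm$ to lie in
the span of the $4k$ real components of the $k$ Kronecker products. We call
$\tr(\Am_{(1)}\Mm\Am_{(1)}^T)$ a quadratic sketch estimator with $k$
contractions.
\end{Def}

The range condition makes this number computable from the contractions. The
class contains the sample mean for every probe distribution over $\R$, $\C$,
or $\Hq$.

\begin{Thm}[Exponential variance of quadratic sketches]\label{thm:sketch}
Fix $d$ and $k$. For each $n$, take a quadratic sketch estimator with $k$
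contractions that is unbiased on $\R^{2\times n\times\cdots\times n}$, and let
$R_n$ be its worst-case relative variance. Then
\[
 \liminf_{n\to\infty}R_n\ge\frac{\frac34(3/2)^m-1}{k}.
\]
\end{Thm}
\begin{proof}
Let $\av=\av_d\otimes\cdots\otimes\av_2$, with independent factors uniform on
the unit sphere of $\C^n$. Take the real and imaginary parts of $\av$ as the
rows of $\Am_{(1)}$. Then $\mu=1$, and the estimator equals $\av^H\Mm\av$. The
matrix $\E(\av_j\av_j^H)^{\otimes2}$ is the sum of the identity and the swap,
divided by $n(n+1)$. Hence
\begin{equation}\label{partial-traces}
 \E_{\av}(\av^H\Mm\av)^2
 =\frac1{n^m(n+1)^m}\sum_{S\subseteq\{2,\ldots,d\}}\|\Mm_S\|_F^2,
\end{equation}
where $\Mm_S$ is the partial trace over the modes outside $S$. In particular,
$\Mm_\emptyset=\tr\Mm$.

Suppose that $S\ne\emptyset$ consists of $r(S)$ maximal runs of consecutive
modes. For one probe tuple, the Kronecker product over a run has four real
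components. Choosing one component per run gives $4^{r(S)}$ real product
vectors on the modes in $S$. Let $\mathcal W$ be the span of these vectors over
all $k$ tuples. Quaternion multiplication is associative and real bilinear, so
the range of $\Mm$ lies in $\mathcal W\otimes(\R^n)^{\otimes(m-|S|)}$, up to the
order of the modes. Thus $\Mm_S$ has rank at most $k4^{r(S)}$, and
\[
 \|\Mm_S\|_F^2\ge\frac{(\tr\Mm)^2}{k4^{r(S)}}.
\]
The endpoints of the runs identify $S$ with a subset of size $2r(S)$ of the
$m+1$ gaps before, between, and after the modes. Every even subset occurs once.
Therefore
\[
 \sum_S4^{-r(S)}=\tfrac12\bigl[(3/2)^{m+1}+(1/2)^{m+1}\bigr]
 \ge\tfrac34(3/2)^m.
\]
Unbiasedness on the coordinate tensors gives $\E\tr\Mm=n^m$, and so
$\E(\tr\Mm)^2\ge n^{2m}$. Averaging \eqref{partial-traces} over $\Mm$ now yields
\[
 1+R_n\ge\Bigl(1+\frac1n\Bigr)^{-m}
 \Bigl(1+\frac{\frac34(3/2)^m-1}{k}\Bigr).\qedhere
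\]
\end{proof}

Identity \eqref{partial-traces} is the partial-trace expansion of \cite{MA26},
with the roles of the probe and the tensor exchanged. The next bound allows
adaptivity, bias, and arbitrary processing of the contracted vectors.

\begin{Thm}[Lower bound for all algorithms]\label{thm:lower}
Fix $d$ and an integer $J\ge1$. For each $n$, take a randomized adaptive
algorithm that returns an estimate $\widehat\mu$ after finitely many
contractions of a tensor in $\R^{1\times n\times\cdots\times n}$. Suppose that
the real components of its mode-$j$ probes span a space of dimension $J_j$,
where always $J_2+\cdots+J_d\le J$. Let $R_n$ be the supremum of
$\E(\widehat\mu/\mu-1)^2$ over nonzero rank-one tensors. Then
\begin{equation}\label{lower}
 \liminf_{n\to\infty}R_n\ge\frac{2m^2}{J+2md}.
\end{equation}
In particular, the bound is $2m/(\beta k+2d)$ for $k$ contractions over $\F$.
It is $2m/(B+2d)$ for any number of contractions whose probes are linear
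combinations of $B$ real vectors per mode.
\end{Thm}
\begin{proof}
Assume $n\ge J$. Let $\tau$ be exponential with mean one. Given $\tau$, take
the rank-one tensor with independent factors
$\av_j\sim\mathsf N(\mathbf0,\mathbf I_n/(n\tau))$, $j=2,\ldots,d$. Apply
Gram--Schmidt orthogonalization to the real components of the probes in each
mode. Whenever a new unit vector $\mathbf e$ appears in mode $j$, reveal
$\sqrt n\,\mathbf e^T\av_j$. These numbers determine all answers of the oracle.
At the end, add further orthonormal directions until exactly $J$ numbers have
been revealed.

Given $\tau$, the random seed of the algorithm, and the earlier numbers, each
new number has law $\mathsf N(0,1/\tau)$. Hence the posterior law of $\tau$ is a
Gamma distribution with shape $\alpha=1+J/2$. Write $\E'$ for posterior
expectation. Minimizing a quadratic in $\widehat\mu$ gives
\[
 \E'(\widehat\mu\tau^m-1)^2
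 \ge1-\frac{(\E'\tau^m)^2}{\E'\tau^{2m}}
 =1-\prod_{i=0}^{m-1}\Bigl(1+\frac m{\alpha+i}\Bigr)^{-1}
 \ge1-\Bigl(1+\frac{m^2}{J/2+m}\Bigr)^{-1}
 =\frac{2m^2}{J+2md}.
\]
The variable $Q=\mu\tau^m$ is a product of $m$ independent copies of
$\chi_n^2/n$. Thus $\E Q=1$ and $\E Q^2=(1+2/n)^m\to1$. Moreover,
$\widehat\mu\tau^m-1=Q(\widehat\mu/\mu-1)+(Q-1)$. Minkowski's inequality,
followed by conditioning on $\tau$ and the tensor, gives
\[
 \bigl(\E(\widehat\mu\tau^m-1)^2\bigr)^{1/2}
 \le(R_n\E Q^2)^{1/2}+(\E Q^2-1)^{1/2}.
\]
This proves \eqref{lower}. The special cases are $J=\beta mk$ and $J=mB$.
\end{proof}

For matrices, the corresponding order $\varepsilon^{-2}$ is proved in
\cite{HHT26}. Rank-one tensors also explain the constant $\kappa_\F$. For such a
tensor, $Y/\mu$ is a product of $m$ independent copies of $Z$
\cite[Theorem~3.3]{CSX26}. Subadditivity of $x^p$ gives
$\E(\EstG/\mu)^p\le k^{1-p}\varrho(p)^m$ for $0<p<1$. If $k\le\theta^m$ with a
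fixed $\theta<\kappa_\F$, a choice of $p$ close to one shows that
$\EstG/\mu\to0$ in probability as $m\to\infty$. This is an instance of the
entropy threshold of Chatterjee and Diaconis \cite{CD18}. So, at exponential
scale, our grid will cost no more than the sample mean needs in order to have
the right order of magnitude.

\section{Gaussian pools and their moments}\label{sec:pools}

We need bounds for pool averages that hold whatever probes are placed in the
other groups.

\begin{Def}[Admissible functions and pool moments]
A function of one group probe is admissible if it is a positive semidefinite
quadratic form in the real coordinates of the ordered Kronecker product of the
probes in that group. Let
\[
 X:=g^2Z_1\cdots Z_{b-1},
\]
where $g$ is real standard Gaussian, each $Z_i$ has the law of $Z$, and all
factors are independent. Let $\overline X_n$ be the mean of $n$ independent
copies of $X$, and put $M_n(r):=\E\overline X_n^{\,r}\in(0,\infty]$.
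\end{Def}

Since a group consists of consecutive modes, the full Kronecker product is a
real-linear function of the Kronecker product of that group. Hence
$Y(w;\cdot)$ is admissible for every $w$, and so is its average over random $w$
whenever this average is finite. In the quaternion case, the other probes
multiply the group from both sides. This is why we allow real quadratic forms,
and why one factor of $X$ is real.

\begin{Lem}[Comparison of pool averages]\label{lem:compare}
Let $z^1,\ldots,z^n$ be a pool, and let $f$ be admissible with
$\sigma:=\E f(z^1)>0$. For $r\ge1$ and for $r\le0$,
\begin{equation}\label{compare}
 \E\Bigl(\frac1{n\sigma}\sum_{i=1}^nf(z^i)\Bigr)^r\le M_n(r).
\end{equation}
\end{Lem}
\begin{proof}
It suffices to show that
\begin{equation}\label{convex}
 \E\phi(f(z^1)/\sigma)\le\E\phi(X)
\end{equation}
for every convex $\phi:(0,\infty)\to[0,\infty]$. Indeed, the power in
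\eqref{compare} is convex in each summand, so the summands can then be replaced
one at a time.

List the probes in $z^1$ as $\zv_1,\ldots,\zv_{b'}$, $b'\le b$, in their order
of multiplication from left to right. Every real-linear functional on $\F$ has
the form $x\mapsto\re(cx)$. Hence there is an array $c$ over $\F$ with
\[
 f(z^1)=\sum_\ell\Bigl(\re\sum_{i_1,\ldots,i_{b'}}
 c_{\ell i_1\cdots i_{b'}}(z_1)_{i_1}\cdots(z_{b'})_{i_{b'}}\Bigr)^2.
\]
For fixed scalars $c_i$ and a standard Gaussian vector $\zv$, the sum
$\sum_ic_iz_i$ is distributed as $(\sum_i|c_i|^2)^{1/2}$ times a standard
Gaussian scalar over $\F$. This holds because left multiplication by $c_i$ is
$|c_i|$ times an orthogonal map of $\R^\beta$.

Let $S_t$ be the squared Frobenius norm of $c$ after contraction with
$\zv_1,\ldots,\zv_t$. It is positive almost surely. Given the earlier probes,
$S_t/S_{t-1}$ is a convex combination of variables that each have the law of
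$Z$. Likewise, given $\zv_1,\ldots,\zv_{b'-1}$, the ratio
$\beta f(z^1)/S_{b'-1}$ is a convex combination of variables that each have the
law of $g^2$. It follows that $\sigma=S_0/\beta$. Applying Jensen's inequality
to these combinations, from the last probe to the first, gives
\[
 \E\phi(f(z^1)/\sigma)\le\E\phi(g^2S_{b'-1}/S_0)\le\cdots
 \le\E\phi(g^2Z_1\cdots Z_{b'-1}).
\]
The remaining $b-b'$ factors of $X$ are independent of these and have mean one,
so one more application of Jensen's inequality gives \eqref{convex}.
\end{proof}

This is the modewise convexity argument of \cite[Lemma~5.1 and
Corollary~5.3]{CSX26}, applied to a group in an arbitrary position and to
negative powers. The next lemma chooses the pool sizes. The stored pool needs
only a moment of $X$ of order slightly above one. High moments enter only the
size of the fresh pool, which is not raised to the power $q$ in the cost.

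\begin{Lem}[Pool moments for logarithmic groups]\label{lem:moments}
Fix an integer $s\ge2$ and a number $K>0$. For $m\ge2$, set
\begin{equation}\label{parameters}
 p=\frac s{s-1},\qquad b=\lceil K\log m\rceil,\qquad
 N=\bigl\lceil(m\,\E X^p)^{s-1}\bigr\rceil,\qquad
 L=\bigl\lceil m\,\E X^{2s+1}\bigr\rceil.
\end{equation}
As $m\to\infty$, each of $M_N(p)$, $M_N(-2s-1)$, and $M_L(2s+1)$ is at most
$1+O(1/m)$. The implied constants depend only on $s$ and $K$.
\end{Lem}
\begin{proof}
Put $r=2s+1$, and expand $\overline X_L^{\,r}$ as an average of $L^r$ products.
A product with distinct indices has mean one. The others form a fraction at
most $\binom r2/L$, and each has mean at most $\E X^r$ by H\"older's inequality.
Hence $M_L(r)\le1+\binom r2/m$.

Since $(p-1)(s-1)=1$, the choice of $N$ gives $N^{1-p}\E X^p\le1/m$. The
inequality of von Bahr and Esseen \cite{vBE65} states that
$\E|\sum_i\xi_i|^p\le2\sum_i\E|\xi_i|^p$ for independent centered variables and
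$1\le p\le2$. Together with $\E|X-1|^p\le\E X^p+1\le2\E X^p$, it gives
\begin{equation}\label{vbe}
 \E|\overline X_N-1|^p\le4/m.
\end{equation}
Because $1<p\le2$, there is a constant $c$, depending only on $s$, such that
\[
 x^p\le1+p(x-1)+c|x-1|^p\quad(x\ge0),\qquad
 x^{-r}\le1-r(x-1)+c|x-1|^p\quad(x\ge\tfrac12).
\]
The last right-hand side is positive for $x<1/2$. Taking expectations, and
using \eqref{vbe} and the Cauchy--Schwarz inequality, we obtain
$M_N(p)\le1+4c/m$ and
\begin{equation}\label{negative}
 M_N(-r)\le1+\frac{4c}m
 +\bigl(M_N(-2r)\,\Prob\{\overline X_N<1/2\}\bigr)^{1/2}.
\end{equation}

It remains to bound the last term. Assume $m\ge8r$, so that also $N\ge8r$. From
$e^{-y}\le1-y+y^p$ for $y\ge0$, we get
$\E e^{-\lambda\overline X_N}\le\exp(-\lambda+\lambda^p/m)$ for $\lambda\ge0$.
For $\lambda=m/4\ge1$ we have $\lambda^p/m\le\lambda/4$, and Markov's inequality
gives
\[
 \Prob\{\overline X_N<1/2\}\le e^{-m/16}.
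\]
The arithmetic--geometric mean inequality and Jensen's inequality give
\[
 M_N(-2r)\le\bigl(\E X^{-2r/N}\bigr)^N\le\bigl(\E X^{-1/4}\bigr)^{8r}
 =\bigl(\varrho(-1/4)^{b-1}\,\E|g|^{-1/2}\bigr)^{8r}=m^{O(1)}.
\]
The last term of \eqref{negative} is therefore at most $m^{O(1)}e^{-m/32}$.
\end{proof}

\section{General tensors: polynomial variance and concentration}
\label{sec:general}

During a sweep, $w_j$ is not independent of the $j$th stored pool, because that
pool influenced the choice of the starting point. Lemma~\ref{lem:compare}
therefore does not apply to $U_j$ directly. We separate the fresh and stored
averages by H\"older's inequality and integrate them in opposite orders.

\begin{Prop}[Second moment of one sweep]\label{prop:second}
Let $p,r,t>1$ satisfy $1/p+1/r+1/t=1$. For every real tensor $\At\ne0$ and all
$b,N,L$,
\begin{equation}\label{second}
 \frac{\E W^2}{\mu^2}\le
 \Bigl[M_N(p)^{1/p}\,M_L(1+r)^{1/r}\,
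 M_N\bigl(1-(2-1/p)t\bigr)^{1/t}\Bigr]^q.
\end{equation}
\end{Prop}
\begin{proof}
Let $\sigma_j$ be the mean of $Y(w_j;z)$ over an independent standard Gaussian
group probe $z$. It depends only on $w_j$ and is positive almost surely. Define
\[
 h=\frac H\mu,\qquad U=\prod_{j=1}^q\frac{U_j}{\sigma_j},\qquad
 V=\prod_{j=1}^q\frac{V_j}{\sigma_j},\qquad
 \Lambda=\frac{Y_0}\mu\prod_{j=1}^q\frac{Y_j}{\sigma_j}
        =\frac{Y_q}\mu\prod_{j=1}^q\frac{Y_{j-1}}{\sigma_j}.
\]
Then $W/\mu=hV/U$, and the density \eqref{density} equals $\Lambda/(hV)$. Put
$\nu=(2-1/p)t>1$. Factor $hVU^{-2}=(hU^{-1/p})\cdot V\cdot U^{-\nu/t}$ and apply
H\"older's inequality for the measure $\Lambda\,\mathrm d\Prob_0$. This gives
\begin{equation}\label{holder}
 \frac{\E W^2}{\mu^2}=\E_0(\Lambda hVU^{-2})
 \le\bigl[\E_0(\Lambda U^{-1}h^p)\bigr]^{1/p}
    \bigl[\E_0(\Lambda V^r)\bigr]^{1/r}
    \bigl[\E_0(\Lambda U^{-\nu})\bigr]^{1/t}.
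\end{equation}

For the first factor, \eqref{reversal} and Proposition~\ref{prop:unbiased} say
that $\E_0(\Lambda U^{-1}\mid\mathcal U)=1$. Since $h$ is a function of
$\mathcal U$, we have $\E_0(\Lambda U^{-1}h^p)=\E h^p$. Let $H_j$ be the
conditional expectation of $H$ given the first $j$ stored pools, so that
$H_0=\mu$ and $H_q=H$. Given the first $j-1$ pools, $H_j$ is the average over
the $j$th pool of a fixed admissible function with mean $H_{j-1}$.
Lemma~\ref{lem:compare} gives $\E H_j^p\le M_N(p)\,\E H_{j-1}^p$, and hence
\begin{equation}\label{grid-moment}
 \E h^p\le M_N(p)^q.
\end{equation}

For the second factor, use the first expression for $\Lambda$:
\[
 \Lambda V^r=\frac{Y_0}\mu\prod_{j=1}^q
 \frac{Y_j}{\sigma_j}\Bigl(\frac{V_j}{\sigma_j}\Bigr)^r.
\]
The $j$th fresh pool and the index $\ell_j$ do not occur in $Y_0$, in $w_j$, or
in the first $j-1$ factors of the product. Averaging the $j$th factor over
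$\ell_j$ gives $(V_j/\sigma_j)^{1+r}$. By Lemma~\ref{lem:compare}, its
expectation over the $j$th fresh pool is at most $M_L(1+r)$, whatever the value
of $w_j$. Integrate in the order $j=q,q-1,\ldots,1$ and use $\E_0Y_0=\mu$. The
result is
\[
 \E_0(\Lambda V^r)\le M_L(1+r)^q.
\]

For the third factor, use the second expression for $\Lambda$:
\[
 \Lambda U^{-\nu}=\frac{Y_q}\mu\prod_{j=1}^q
 \frac{Y_{j-1}}{\sigma_j}\Bigl(\frac{U_j}{\sigma_j}\Bigr)^{-\nu}.
\]
The $j$th stored pool and the index $a_j$ do not occur in $Y_q$, in $w_j$, or in
the factors after the $j$th. Averaging the $j$th factor over $a_j$ gives
$(U_j/\sigma_j)^{1-\nu}$, whose expectation over the $j$th stored pool is at
most $M_N(1-\nu)$. Integrating in the order $j=1,\ldots,q$ and using
$\E_0Y_q=\mu$ gives
\[
 \E_0(\Lambda U^{-\nu})\le M_N(1-\nu)^q.
\]
Substitution of the three bounds into \eqref{holder} proves \eqref{second}.
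\end{proof}

The right-hand side of \eqref{second} no longer involves the tensor. Pools of
polynomial size keep it bounded. With groups of logarithmic length, the grid
then has only singly exponential size.

\begin{Thm}[Polynomial variance bound]\label{thm:main}
Let $\F\in\{\R,\C,\Hq\}$, $d\ge2$, and $m=d-1$. In each case below, there is an
estimator $\widehat\mu$ that uses at most $k$ contractions over $\F$, is
unbiased for every $\At\in\R^{n_1\times\cdots\times n_d}$, and satisfies the
stated bound for every such $\At$.
\begin{enumerate}
\item For each $\theta>\kappa_\F$ there is a constant $C_\theta$, depending only
on $\theta$ and $\F$, such that
\begin{equation}\label{main-bound}
 \Var(\widehat\mu)\le\frac{d^{C_\theta}}k\|\At\|_F^4
 \qquad\text{whenever }k\ge\theta^m.
\end{equation}
\item For each $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$,
such that
\[
 \Var(\widehat\mu)\le\frac{C_\eta m^{2+\eta}}k\|\At\|_F^4
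 \qquad\text{whenever }k\ge C_\eta^m.
\]
\item With explicit constants,
\[
 \Var(\widehat\mu)\le\frac{145m^2}k\|\At\|_F^4
 \qquad\text{whenever }k\ge6(21m)^m.
\]
\end{enumerate}
\end{Thm}
\begin{proof}
Let $P=q(N+L)$ be the cost of one sweep. If $k\ge2(N^q+P)$, run
Algorithm~\ref{alg:sweep} with $T=\lfloor(k-N^q)/P\rfloor\ge k/(2P)$. It uses at
most $k$ contractions, and \eqref{var-T} gives
\begin{equation}\label{cost-variance}
 \Var(\EstS)\le\frac{2P}k\Var(W).
\end{equation}

For the first two claims, take the parameters \eqref{parameters}, with $s$ and
$K$ fixed, and let $m\to\infty$. Apply Proposition~\ref{prop:second} with
$p=s/(s-1)$ and $r=t=2s$. Then $1-(2-1/p)t=-2s-1$, so the three moments in
\eqref{second} are those of Lemma~\ref{lem:moments}. Since $q\le m$,
\[
 \E W^2/\mu^2\le(1+O(1/m))^q=O(1).
\]
Next, $\log N=(s-1)(\log m+b\log\varrho(p))+O(1)$ and $q\le m/b+1$. Therefore
\begin{align}
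 \frac1m\log N^q&\le(s-1)\log\varrho(p)+\frac{s-1}K+o(1),\label{grid-size}\\
 P&=O\bigl(m^{s+K(s-1)\log\varrho(p)}+m^{2+K\log\varrho(2s+1)}\bigr).
 \label{sweep-size}
\end{align}

By \eqref{rho}, $(s-1)\log\varrho(p)\to\log\kappa_\F$ as $s\to\infty$. Given
$\theta>\kappa_\F$, choose first $s$ and then $K$ so that
$(s-1)(\log\varrho(p)+1/K)<\log\theta$. For all large $m$, we then have
$2(N^q+P)\le\theta^m$, and $P$ is bounded by a polynomial in $m$. Thus
\eqref{cost-variance} gives the first claim for large $m$.

Given $\eta>0$, choose instead $s=2$ and $K=\eta/\log\varrho(5)$. Since
$\varrho(2)\le\varrho(5)$, \eqref{sweep-size} gives $P=O(m^{2+\eta})$, and
\eqref{grid-size} gives $N^q=e^{O(m)}$. This proves the second claim for large
$m$. In both claims, the finitely many remaining orders are covered by the
sample mean after enlarging the constant. Its relative variance is at most
$(3^m-1)/k$ \cite[Theorem~5.2]{CSX26}.

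For the third claim, take $b=1$, $N=L=13m+8$, and $p=r=t=3$. Now $q=m$, and
$\overline X_N$ has law $\chi_N^2/N$. The chi-square moments are
\[
 M_N(3)=\prod_{i=1}^2\Bigl(1+\frac{2i}N\Bigr),\qquad
 M_N(4)=\prod_{i=1}^3\Bigl(1+\frac{2i}N\Bigr),\qquad
 M_N(-4)=\prod_{i=1}^4\Bigl(1+\frac{2i}{N-2i}\Bigr).
\]
The logarithm of their product is at most $(6+12+20)/(N-8)\le3/m$. Hence
\eqref{second} gives $\Var(W)\le(e-1)\mu^2$. We have $N\le21m$, and
$P=2mN\le\min\{42m^2,2N^m\}$. Thus $k\ge6(21m)^m$ implies $k\ge2(N^m+P)$, and
\eqref{cost-variance} bounds the relative variance by
$84(e-1)m^2/k<145m^2/k$.
\end{proof}

One may take $\theta=2.08$, $1.53$, and $1.26$ over $\R$, $\C$, and $\Hq$,
respectively. At $k=\lceil(3/2)^m\rceil$, for example, the worst-case relative
variance of the quaternion sample mean tends to one, while \eqref{main-bound}
gives $d^{O(1)}(2/3)^m$. By Theorem~\ref{thm:sketch}, no unbiased quadratic
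sketch can achieve this in all dimensions.

Algorithm~\ref{alg:sweep} reads only the values of $Y$. Writing a real positive
semidefinite matrix as $\Am_{(1)}^T\Am_{(1)}$ shows that
Theorem~\ref{thm:main} also holds for trace estimation from real or complex
Kronecker quadratic forms, the setting of \cite{MA26,MSW25}.

\begin{Cor}[Exponential confidence at additive cost]\label{cor:confidence}
Let $\theta>\kappa_\F$, $\varepsilon>0$, and $\delta\in(0,1)$. There is an
estimator $\widetilde\mu$ with
$\Prob\{|\widetilde\mu-\mu|>\varepsilon\mu\}\le\delta$ for every real tensor
that uses
\[
 O\Bigl(\bigl(\theta^m+d^{C_\theta}\varepsilon^{-2}\bigr)\log(2/\delta)\Bigr)
\]
contractions over $\F$.
\end{Cor}
\begin{proof}
We use the classical median argument, as in \cite[Theorem~5.5]{CSX26}. Take
$k=\lceil\max\{\theta^m,4d^{C_\theta}\varepsilon^{-2}\}\rceil$. By
\eqref{main-bound} and Chebyshev's inequality, one run has relative error above
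$\varepsilon$ with probability at most $1/4$. Let $\widetilde\mu$ be the median
of $t$ independent runs, where $t$ is the least odd integer with
$t\ge8\log(1/\delta)$. The median fails only if more than half of the runs
fail. Hoeffding's inequality bounds the probability of this event by
$e^{-t/8}\le\delta$.
\end{proof}

\subsection{The optimal variance at equal real Gaussian budget}

Chen, Sun, and Xi compare probes by the number $B$ of real Gaussian vectors
drawn per contracted mode \cite[Section~3.1]{CSX26}. In this measure, the sweep
estimator is asymptotically optimal, including the constant. The random choices
of indices are not counted in $B$.

\begin{Thm}[Sharp equal-budget variance]\label{thm:budget}
For each $\eta>0$ there is a constant $C_\eta$ with the following property. For
all $m\ge1$ and all integers $B\ge C_\eta m$, the parameters of
Algorithm~\ref{alg:sweep} can be chosen so that it uses at most $B$ real
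Gaussian vectors per mode and at most $(C_\eta m)^m+C_\eta mB$ real
contractions, and every real tensor satisfies
\[
 \Var(\EstS)\le\frac{(2+\eta)m}B\|\At\|_F^4.
\]
For no $m$ can $2+\eta$ be replaced by a constant below $2$ for all large $B$
and all mode dimensions, whatever the unbiased estimator and the number of
contractions.
\end{Thm}
\begin{proof}
Take $\F=\R$ and $b=1$. For fixed real $a$, Stirling's formula gives, as
$n\to\infty$,
\[
 \log M_n(a)=\log\frac{\Gamma(n/2+a)}{(n/2)^a\Gamma(n/2)}
 =\frac{a(a-1)}n+O_a(n^{-2}).
\]
Choose $\zeta\in(0,1)$ with $(2+2\zeta)/(1-\zeta)\le2+\eta$. Set $r=1+\zeta$ and
$p=t=2r/\zeta$. Let $L=\lambda m$ and $N=\lambda^2m$, where $\lambda$ is a large
integer. Proposition~\ref{prop:second} gives, uniformly in $m$,
\[
 \log\frac{\E W^2}{\mu^2}
 \le m\Bigl[\frac{1+r}L+O_\zeta\Bigl(\frac1{L^2}+\frac1N\Bigr)\Bigr]
 =\frac{2+\zeta}\lambda+O_\zeta(\lambda^{-2}).
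\]
Fix $\lambda$, depending only on $\zeta$, so large that
$\Var(W)/\mu^2\le(2+2\zeta)/\lambda=(2+2\zeta)m/L$.

For $B\ge2\lambda^2m/\zeta$, take $T=\lfloor(B-N)/L\rfloor$. The algorithm draws
$N+TL\le B$ vectors per mode, and $TL\ge B-N-L\ge(1-\zeta)B$. By \eqref{var-T},
its relative variance is at most $(2+2\zeta)m/(TL)\le(2+\eta)m/B$. The number of
contractions is at most
\[
 N^m+Tm(N+L)\le(\lambda^2m)^m+(1+\lambda)mB.
\]
The last assertion follows from the bound $2m/(B+2d)$ in
Theorem~\ref{thm:lower}.
\end{proof}

The optimal coefficient $2m$ equals the quaternion coefficient $4((3/2)^m-1)$
for $d=2$ and is strictly smaller for every $d\ge3$. A full product grid on all
$B$ vectors also attains it asymptotically, since \eqref{grid-moment} bounds
its relative variance by $(1+2/B)^m-1$. That grid, however, needs $B^m$
contractions.

\section{Conclusion}\label{sec:conclusion}

The exponential variance of tensor norm estimation from contractions is
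unavoidable for unbiased quadratic sketches, but it can be removed by adaptive
probes. After a grid of at most $\theta^{d-1}$ contractions, for any
$\theta>\kappa_\F$ and large $d$, the sweep estimator reduces the variance at a
rate whose coefficient is polynomial in $d$. For quaternion probes, this start-up
cost is exponentially smaller than the factor $(3/2)^{d-1}$ that it replaces.
Measured by the number of real Gaussian vectors, the asymptotically optimal
coefficient is exactly $2(d-1)$.

Two questions remain open here. Measured by the number of contractions, the
optimal coefficient is located only between the orders $d$ and $d^2$. We also
do not show that $\kappa_\F$ is the smallest base at which a polynomial
coefficient is possible. Finally, the gains per contraction are asymptotic in
$d$. The exponent $C_\theta$ given by our proof is large when $\theta$ is close
to $\kappa_\F$, and for small orders the sample mean has the better proved
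constant.

\end{document}
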